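# A Short Analysis of Iterative Hard Thresholding for Nonlinear Structured Signal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantees of Zhang, Yang and Wang (2018) for iterative hard thresholding (IHT) with nonlinear measurements. One elementary argument, made of three short lemmas, gives linear convergence and the minimax statistical rate for both sparse vectors and low-rank matrices. It uses no condition on the design beyond restricted isometry, and it permits a smaller truncation level. The original statements are false exactly as printed, so we prove corrected versions and give a counterexample for each correction. In particular, our main theorem covers every link function they allow, at the cost of an extra term that vanishes when the derivative of the link is Lipschitz and cannot be removed in general.

## 1 Introduction

A basic nonlinear extension of compressed sensing is the model

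$$Y_i=f(\langle X_i,\Theta^*\rangle)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $f$ is known and increasing, and $\Theta^*$ is an $s^*$-sparse vector in $\mathbb R^d$ or a rank-$s^*$ matrix in $\mathbb R^{m_1\times m_2}$. Zhang, Yang and Wang (2018), hereafter ZYW, estimate $\Theta^*$ by running IHT on the nonconvex loss

$$\ell(\Theta)=\frac1{2n}\sum_{i=1}^n\big[Y_i-f(\langle X_i,\Theta\rangle)\big]^2. \tag{1.2}$$

Their Theorems 3.5 and 3.6 assert that, for some $\mu<1$ and all $t\ge1$,

$$\|\Theta^{(t)}-\Theta^*\|\le\mu^t\|\Theta^{(0)}-\Theta^*\|+C\cdot
\begin{cases}\sqrt{s^*\log d/n}&\text{for vectors},\\ \sqrt{s^*}\,\big\|\frac1n\sum_i\epsilon_iX_i\big\|_{\rm op}&\text{for matrices}.\end{cases} \tag{1.3}$$

We give a short proof of both inequalities. Like ZYW's claim of an optimal rate, it presupposes light-tailed noise and a truncation level of order $s^*$. We do not prove the printed statements verbatim, because they fail in four ways, as shown in §4. We make the following corrections.

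1. Bounds on $f'$ alone do not imply (1.3). We prove a bound for every such $f$, and it yields (1.3) when $f'$ is Hölder (vectors) or Lipschitz (matrices).
2. The initial point must satisfy the sparsity or rank constraint. Otherwise the bound holds from the first iterate onward.
3. The matrix inequality holds with high probability, but not for every realization of the noise.
4. One of the two matrix step-size ranges contains steps that are too large and must be cut off.

**Related Work.** The analysis of IHT under restricted isometry goes back to Blumensath and Davies (2009). Like Foucart (2011), we bound an operator norm on the union of three supports. The averaging inequality (A.1) and the restriction to column spaces are due to Jain et al. (2014), and we reprove what we use. Shen and Li (2018) combine that inequality with the triangle inequality, and they also find the sharp thresholding constant for vectors, which we do not need.

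The closest later analyses are those of Liu and Han (2022) and Chen and Maleki (2026). The former treat the loss (1.2) with generative priors and Johnson–Lindenstrauss designs, using the same quantity $\rho$ as in (3.1) below. The latter reduce convergence of sparse IHT to a uniform bound on the gradient, and our proof has the same outline. Both reductions lose a factor of two in the projection. They therefore need $\rho<1/2$, whereas ZYW's vector theorem allows any $\rho<4/7$.

For uniform bounds on empirical gradients, see Mei et al. (2018), Foster et al. (2018) and Sattar and Oymak (2020), the last of whom also use nets at several scales. Our low-rank net is a variant of the one in Candès and Plan (2011). The sets in Lemma A.2, intersections of a cube with a ball, are familiar from the study of Rademacher sums (Montgomery-Smith, 1990). Comparisons with ZYW refer to their main text, as we have not seen their supplement.

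**Summary of Contributions.** First, we handle both signal models at once, with no descent lemma and no case analysis of supports. Second, we control the dependence of the gradient noise on the iterate through the scalar inequality $e^{hx}\le e^{h^2}\cosh x$. This loses no logarithmic factor and requires no chaining, symmetrization or contraction principle. The only outside tools in the main theorem are the Eckart–Young theorem and the volume bound for nets. Third, we show that each correction above responds to an actual failure.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Let $\mathcal C_k$ be the set of $k$-sparse vectors, or of matrices of rank at most $k$. Put

$$\mathcal B_k=\{V\in\mathcal C_k:\|V\|\le1\},\qquad \|G\|_{(k)}=\sup_{V\in\mathcal B_k}\langle G,V\rangle,\qquad \mathcal AV=n^{-1/2}\big(\langle X_i,V\rangle\big)_{i\le n}.$$

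**Organization.** The algorithm is recalled in §2 and the results are stated in §3. Counterexamples appear in §4 and closing remarks in §5. The results of §3 are proved in §A.

## 2 Parameter Estimation via Iterative Hard Thresholding

Given a step size $\eta>0$ and a truncation level $s\ge s^*\ge1$, IHT computes

$$\Theta^{(t+1)}=\mathrm{Trunc}\big(\Theta^{(t)}-\eta\nabla\ell(\Theta^{(t)}),\,s\big). \tag{2.1}$$

Here $\mathrm{Trunc}(Z,s)$ is a point of $\mathcal C_s$ nearest to $Z$. For vectors it retains the $s$ entries of largest magnitude. For matrices, the Eckart–Young theorem says that it retains the $s$ leading terms of a singular value decomposition.

By the mean value theorem, $f(\langle X_i,\Theta\rangle)-f(\langle X_i,\Theta^*\rangle)=f'(\zeta_i)\langle X_i,\Theta-\Theta^*\rangle$ for some $\zeta_i$. Setting $w_i=f'(\zeta_i)f'(\langle X_i,\Theta\rangle)$, we obtain

$$\Theta-\eta\nabla\ell(\Theta)-\Theta^*=(I-\eta H)(\Theta-\Theta^*)+\eta\,\xi(\Theta), \tag{2.2}$$

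where

$$H=\mathcal A^*\mathrm{diag}(w)\mathcal A,\qquad \xi(\Theta)=\frac1n\sum_{i=1}^n\epsilon_i\,f'(\langle X_i,\Theta\rangle)\,X_i.$$

The first term in (2.2) behaves as it does in a linear model. The second needs care, since the weights $f'(\langle X_i,\Theta^{(t)}\rangle)$ depend on the noise that they multiply.

## 3 Theoretical Results

We condition on the design throughout. The first two assumptions are those of ZYW.

**Assumption 3.1.** The function $f$ is differentiable and $0<a\le f'\le b$.

**Assumption 3.2.** For some $\delta\in[0,1)$ and all $V\in\mathcal C_{2s+s^*}$,
$$(1-\delta)\|V\|^2\le\|\mathcal AV\|^2\le(1+\delta)\|V\|^2.$$

The main text of ZYW leaves the noise law unspecified. We use the sub-Gaussian condition that Yang et al. (2015) impose on the same model.

**Assumption 3.3.** The $\epsilon_i$ are i.i.d. and independent of the design. For some $\sigma>0$, they satisfy $\mathbb Ee^{\lambda\epsilon_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.

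The step size enters through

$$\rho=\max\{1-\eta a^2(1-\delta),\ \eta b^2(1+\delta)-1\}. \tag{3.1}$$

For $L\ge0$, define

$$\omega_L=\sup_{u,v}\big\{|f'(u)-f'(v)|-L|u-v|\big\},\qquad
p_L=\begin{cases}\log(d+L\sigma)&\text{for vectors, } d\ge2,\\(m_1+m_2)\log(2+L\sigma)&\text{for matrices}.\end{cases}$$

We always have $0\le\omega_L\le b-a$, and $\omega_L=0$ when $f'$ is $L$-Lipschitz.

**Theorem 3.4.** Let Assumptions 3.1–3.3 hold, suppose that $(1+\sqrt{s^*/s})\,\rho\le q<1$, and fix $L\ge0$. With probability at least $1-d^{-1}$ for vectors, or $1-e^{-(m_1+m_2)}$ for matrices, the following holds simultaneously for all $\Theta^{(0)}\in\mathcal C_s$ and $t\ge0$:

$$\|\Theta^{(t)}-\Theta^*\|\le\underbrace{\Big(\frac{1+q}2\Big)^t\|\Theta^{(0)}-\Theta^*\|}_{\text{optimization error}}+\underbrace{C\sigma\Big(\sqrt{s\,p_L/n}+\omega_L\Big)}_{\text{statistical error}}.$$

The constant $C$ depends only on $\eta$, $b$ and $q$.

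Because the event is uniform over starting points, an initial point outside $\mathcal C_s$ is handled by starting the bound at $\Theta^{(1)}$.

We now recover (1.3). In both corollaries, Assumptions 3.1–3.3 hold, $\Theta^{(0)}\in\mathcal C_s$, and $s\le C's^*$. Constants may depend on $f,a,b,\eta,\delta,C'$ and the noise law. They do not depend on $n$, $s^*$ or the dimensions.

**Corollary 3.5 (sparse vectors).** Let $f'$ be Hölder continuous on $\mathbb R$ with any positive exponent. Suppose that $n\le d$, $s\ge2s^*$, and

$$\frac3{7a^2(1-\delta)}<\eta<\frac{11}{7b^2(1+\delta)}. \tag{3.2}$$

Then, with probability at least $1-d^{-1}$, (1.3) holds for all $t$ with $\mu=0.99$.

The step-size range, rate and probability are those of ZYW's Theorem 3.5. Their condition $s\ge8s^*$ is relaxed, and their separate bound on the entries of the sample covariance is not used.

**Corollary 3.6 (low-rank matrices).** Let $f'$ be Lipschitz, let $0<\eta<2/[b^2(1+\delta)]$, and let $s\ge C_0s^*$ for a sufficiently large constant $C_0$. Under (3.2), $C_0=2$ suffices. Then there is $\mu<1$ such that, with probability at least $1-e^{-(m_1+m_2)}$, for all $t$,

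$$\|\Theta^{(t)}-\Theta^*\|\le\mu^t\|\Theta^{(0)}-\Theta^*\|+C\sqrt{s^*(m_1+m_2)/n}. \tag{3.3}$$

Moreover, (1.3) holds for all $t$ with probability at least $1-3e^{-c(m_1+m_2)}$, for a constant $c>0$.

**Remark 3.7.** ZYW also take $C_0$ sufficiently large. Their matrix step-size ranges are

$$\frac1{b^2}<\eta<\frac{11}{7b^2(1+2\delta)}\qquad\text{and}\qquad\frac3{7(a^2-2b^2\delta)}<\eta<\frac1{a^2}. \tag{3.4}$$

Corollary 3.6 covers all of the first range and the part of the second below $2/[b^2(1+\delta)]$. They state the rate in (3.3) for Gaussian ensembles, whereas here it follows from restricted isometry alone. The link $f(u)=2u+\cos u$ in their experiments has a Lipschitz derivative.

## 4 Counterexamples

This section justifies the four corrections and is not used in the proofs. Throughout, $s^*=1$ and $s\ge2$ is any fixed integer.

### 4.1 Sparse Vector Recovery

Let $d=n^2\to\infty$, $a=0.9$, $b=1.1$, $\delta=0.1$ and $\eta=1$, so that (3.2) holds. Write $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$. For both designs below, Hoeffding's inequality gives $\max_{j,l}|(\widehat\Sigma-I)_{jl}|\to0$ in probability. Hence all of ZYW's design assumptions hold with probability tending to one.

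**An oscillating derivative.** We construct a single $C^\infty$ link for which (1.3) fails with probability tending to one.

Start from the set $\{1\}\times\{\pm1\}^{d-1}$. Move every coordinate other than the first toward zero by at most $1/n$, so that the resulting $(d-1)2^{d-1}$ numbers are algebraically independent over $\mathbb Q$. Draw the $X_i$ independently and uniformly from this set. They are distinct with probability tending to one. Let the $\epsilon_i$ be uniform signs, and take $\Theta^{(0)}=\Theta^*=c_ne_1$ with $c_n=3sn$.

Put $g=n^{-1}\sum_j\epsilon_jX_j$. If $f'(c_n)=1$, then $\Theta^{(1)}=\Theta^*+g_S$, where $g_S$ is the restriction of $g$ to a set $S\ni1$ of size $s$. Thus

$$u_i:=\langle X_i,\Theta^{(1)}\rangle=c_n+\frac1n\sum_{j=1}^n\epsilon_j\sum_{l\in S}X_{il}X_{jl}\in[c_n-s,c_n+s].$$

When the $X_j$ are distinct, $u_i$ is a rational polynomial in the algebraically independent numbers. It contains $s-1$ squares, each with coefficient $\epsilon_i/n$. Therefore $u_i\ne c_n$, and the value of $u_i$ determines $\epsilon_i$.

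For each $n$ there are finitely many possible values, and the intervals $[c_n-s,c_n+s]$ are disjoint. We can therefore choose one smooth $f':\mathbb R\to[0.9,1.1]$ such that $f'(c_n)=1$ and $f'(u_i)=1+\epsilon_i/10$ at all of them.

The first coordinate of $\xi(\Theta^{(1)})$ is now $g_1+0.1$. Also $\|g\|_\infty=o_{\mathbb P}(1)$ and $\|(I-H)g_S\|_\infty\le(1+b^2s)\|g\|_\infty$. By (2.2), the next gradient step has first coordinate $c_n+0.1+o_{\mathbb P}(1)$. Its other coordinates are at most $1.1+o_{\mathbb P}(1)$ in magnitude, so the first survives truncation. Hence

$$\|\Theta^{(2)}-\Theta^*\|\ge0.1-o_{\mathbb P}(1),$$

while the right side of (1.3) tends to zero. In particular, $\omega_L$ cannot be deleted from Theorem 3.4.

**A dense initial point.** Let $f(u)=u$ and $\epsilon=0$. Let the design entries be independent signs with mean $d^{-1/8}$. Take $\Theta^*=e_1$ and $\Theta^{(0)}=e_1+\mathbf 1$, so that the initial error is $d^{1/2}$. The gradient step gives $e_1+\mathbf 1-\widehat\Sigma\mathbf 1$, and

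$$\|\widehat\Sigma\mathbf 1\|_\infty\ge\frac{\mathbf 1^\top\widehat\Sigma\mathbf 1}{d}\ge\frac1d\Big(\frac1n\sum_i\langle X_i,\mathbf 1\rangle\Big)^2=(1+o_{\mathbb P}(1))\,d^{3/4}.$$

Truncation keeps the largest entry, so (1.3) fails at $t=1$.

### 4.2 Low-Rank Matrix Recovery

Let $\Theta^*=e_1e_1^\top$. Fix matrices with entries $\pm1$ that satisfy Assumption 3.2 with $\delta=0.01$. Independent uniform signs do so with high probability once $n$ exceeds a large multiple of $s(m_1+m_2)$ (Candès and Plan, 2011, Theorem 2.3).

**Exceptional noise.** Append the negative of each design matrix, which preserves Assumption 3.2, and take every $\epsilon_i=1$. This outcome has positive probability under i.i.d. sign design and noise. Let $f(u)=u+0.1\cos u$ and $\eta=1$, which lies in the first range of (3.4).

Since $\sum_i\epsilon_iX_i=0$, inequality (1.3) would make $\Theta^*$ a fixed point of (2.1). As $\Theta^*$ has rank less than $s$, this would force $\xi(\Theta^*)=0$. But the $(1,1)$ entry of $\xi(\Theta^*)$ is $[f'(1)-f'(-1)]/2\ne0$.

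**A large step.** Let $a=1$, $b=2$, $\epsilon=0$, and $f(u)=2u$ on $[-3,3]$. The step $\eta=0.9$ lies in the second range of (3.4). From $\Theta^{(0)}=3\Theta^*$, the gradient step has $(1,1)$ entry $3-0.9\cdot8=-4.2$. Truncation preserves the operator norm, so the error grows from $2$ to at least $3.2$. This contradicts (1.3).

## 5 Conclusions

The convergence of IHT in model (1.1) rests on a contraction within a small subspace and a uniform bound on the weighted noise. Each has a short proof common to sparse and low-rank signals. Some regularity of $f'$ is needed for the sparse rate, and Hölder continuity is enough. We have not determined the weakest sufficient condition in either model.

## References

Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, **27** 265–274.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, **57** 2342–2359.

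Chen, J. and Maleki, A. (2026). Instance optimal sparse recovery from nonlinear observations: A unified framework. *arXiv:2609.02120*.

Foster, D. J., Sekhari, A. and Sridharan, K. (2018). Uniform convergence of gradients for non-convex learning and optimization. *arXiv:1810.11059*.

Foucart, S. (2011). Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, **49** 2543–2563.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems*.

Liu, Z. and Han, J. (2022). Projected gradient descent algorithms for solving nonlinear inverse problems with generative priors. *arXiv:2209.10093*.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *The Annals of Statistics*, **46** 2747–2774.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, **109** 517–522.

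Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, **18** no. 82.

Sattar, Y. and Oymak, S. (2020). Non-asymptotic and accurate learning of nonlinear dynamical systems. *arXiv:2002.08538*.

Shen, J. and Li, P. (2018). A tight bound of hard thresholding. *Journal of Machine Learning Research*, **18**. arXiv:1605.01656.

Yang, Z., Wang, Z., Liu, H., Eldar, Y. C. and Zhang, T. (2015). Sparse nonlinear regression: Parameter estimation and asymptotic inference. *arXiv:1511.04514*.

Zhang, K., Yang, Z. and Wang, Z. (2018). Nonlinear structured signal estimation in high dimensions via iterative hard thresholding. In *AISTATS*, PMLR **84** 258–268.

## A Proofs of the Main Results

Throughout, $k=s+s^*$.

### A.1 One Step of the Algorithm

**Lemma A.1.** If $\Theta\in\mathcal C_s$, $Z=\Theta-\eta\nabla\ell(\Theta)$ and $\Theta^+=\mathrm{Trunc}(Z,s)$, then

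$$\|\Theta^+-\Theta^*\|\le\big(1+\sqrt{s^*/s}\big)\big(\rho\|\Theta-\Theta^*\|+\eta\|\xi(\Theta)\|_{(k)}\big).$$

*Proof.* Let $\mathcal S$ be the linear space of vectors supported on the union of the supports of $\Theta^+$ and $\Theta^*$. For matrices, let it consist of all matrices whose columns lie in the sum of their column spaces. Define $\mathcal T\supseteq\mathcal S$ in the same way from $\Theta^+$, $\Theta^*$ and $\Theta$. Then $\mathcal S\subseteq\mathcal C_k$ and $\mathcal T\subseteq\mathcal C_{2s+s^*}$. The orthogonal projection $P$ onto $\mathcal S$ maps $\mathcal C_s$ into itself.

For $U\in\mathcal C_s$ we have $\|Z-\Theta^+\|\le\|Z-PU\|$. By Pythagoras, $\|PZ-\Theta^+\|\le\|PZ-PU\|\le\|PZ-U\|$. So $\Theta^+$ is also a point of $\mathcal C_s$ nearest to $PZ$.

Let $z_1\ge\dots\ge z_k$ be the leading absolute entries, or singular values, of $PZ$. All others vanish. The last $s^*$ squares average no more than the last $s$, so

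$$\|PZ-\Theta^+\|^2=\sum_{j>s}z_j^2\le\frac{s^*}s\sum_{j>s^*}z_j^2\le\frac{s^*}s\|PZ-\Theta^*\|^2. \tag{A.1}$$

Hence $\|\Theta^+-\Theta^*\|\le(1+\sqrt{s^*/s})\,\|P(Z-\Theta^*)\|$.

Since $w_i\in[a^2,b^2]$, Assumption 3.2 gives $|\langle V,(I-\eta H)V\rangle|\le\rho\|V\|^2$ on $\mathcal T$. The compression of the symmetric operator $I-\eta H$ to $\mathcal T$ therefore has norm at most $\rho$. As $\Theta-\Theta^*\in\mathcal T$ and $\mathcal S\subseteq\mathcal T$, identity (2.2) yields

$$\|P(Z-\Theta^*)\|\le\rho\|\Theta-\Theta^*\|+\eta\|\xi(\Theta)\|_{(k)}.\qquad\square$$

### A.2 The Noise Term

**Lemma A.2.** Fix $v\in\mathbb R^n$, $z\in[0,1]^n$ and $R>0$. With probability at least $1-e^{-R^2}$, every $y\in[0,1]^n$ with $\|y-z\|\le R$ satisfies

$$\sum_i\epsilon_iv_iy_i\le4\sigma\|v\|R.$$

*Proof.* For $|h|\le1$, the bounds $1\pm h\le e^{\pm h}$ and convexity give

$$\cosh x\ge\tfrac{1+h}2e^{x-h}+\tfrac{1-h}2e^{h-x}\ge e^{hx-h^2}.$$

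We may assume $v\ne0$. Apply this with $x_i=R\epsilon_iv_i/(\sigma\|v\|)$ and $h_i=y_i-z_i$ to obtain

$$\sup_y e^{\sum_ix_iy_i}\le e^{R^2}\prod_ie^{x_iz_i}\cosh x_i.$$

The $i$-th factor is the average of $e^{x_i(z_i\pm1)}$. Since $|z_i\pm1|\le2$, its mean is at most $e^{2R^2v_i^2/\|v\|^2}$. The right side thus has mean at most $e^{3R^2}$, and Markov's inequality at level $e^{4R^2}$ finishes the proof. $\square$

Fix $\gamma>0$ and put $\alpha=(4+24L\sigma/\gamma)^{-1}$. By comparing volumes, the unit ball of an $m$-dimensional normed space contains an $\alpha$-net of size at most $(1+2/\alpha)^m$. Consequently $\mathcal B_k$ contains an $\alpha$-net $\mathcal N$ of size at most

$$N=(3d/\alpha)^k\quad\text{for vectors},\qquad N=(5/\alpha)^{k(m_1+m_2)}\quad\text{for matrices}.$$

For vectors, cover each support separately. For matrices, write $V=QB$ with $Q\in\mathbb R^{m_1\times k}$, $\|Q\|_{\rm op}\le1$ and $\|B\|\le1$, and cover both unit balls to accuracy $\alpha/2$. Set $K=3\log N$.

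**Lemma A.3.** With probability at least $1-2/N$, every $\Theta\in\mathcal C_s$ satisfies

$$\|\xi(\Theta)\|_{(k)}\le\gamma\|\Theta-\Theta^*\|+12\sigma\big(b\sqrt{K/n}+\omega_L\big).$$

*Proof.* Each $U\in\mathcal C_{2k}$ is a sum of two orthogonal elements of $\mathcal C_k$. Hence $\|\mathcal AU\|\le2\|U\|$ and $\langle G,U\rangle\le2\|G\|_{(k)}\|U\|$. As $\alpha\le1/4$, the second bound implies

$$\|G\|_{(k)}\le2\max_{V\in\mathcal N}\langle G,V\rangle. \tag{A.2}$$

Let $y(\Theta)=\big(f'(\langle X_i,\Theta\rangle)/b\big)_{i\le n}\in[0,1]^n$, and set

$$r=\frac{12\sigma b}{\gamma}\sqrt{K/n},\qquad R_j=j\sqrt K+\frac{\sqrt n\,\omega_L}b.$$

For all $V,W\in\mathcal N$ and integers $j\ge1$, apply Lemma A.2 with $v=\mathcal AV$, $z=y(\Theta^*+jrW)$ and $R=R_j$. The total failure probability is at most $N^2\sum_{j\ge1}N^{-3j^2}\le2/N$. Suppose that none of these events fails.

Given $\Theta\in\mathcal C_s$, let $j=\lfloor\|\Theta-\Theta^*\|/r\rfloor+1$. Choose $W\in\mathcal N$ with $\|\Theta-\Theta^*-jrW\|\le\alpha jr$. This difference lies in $\mathcal C_{2k}$, so the definition of $\omega_L$ and the bound $24L\sigma\alpha\le\gamma$ give

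$$\|y(\Theta)-y(\Theta^*+jrW)\|\le\frac{\sqrt n}b\,(\omega_L+2L\alpha jr)\le R_j.$$

For every $V\in\mathcal N$ we have $\|\mathcal AV\|\le\sqrt2$, and therefore

$$\langle\xi(\Theta),V\rangle=\frac b{\sqrt n}\sum_i\epsilon_i(\mathcal AV)_i\,y_i(\Theta)\le\frac{6\sigma bR_j}{\sqrt n}=\frac{\gamma jr}2+6\sigma\omega_L.$$

The claim follows from (A.2) and $jr\le\|\Theta-\Theta^*\|+r$. $\square$

### A.3 Proof of Theorem 3.4

Take $\gamma=(1-q)/(4\eta)$. Then $K$ is at most $sp_L$ times a constant depending only on $\gamma$. Also $2/N$ is at most the stated failure probability. Since $1+\sqrt{s^*/s}\le2$, Lemmas A.1 and A.3 give, for every $t$,

$$\|\Theta^{(t+1)}-\Theta^*\|\le\frac{1+q}2\|\Theta^{(t)}-\Theta^*\|+24\eta\sigma\big(b\sqrt{K/n}+\omega_L\big).$$

Summing the geometric series proves the theorem. $\square$

### A.4 Proofs of the Corollaries

*Proof of Corollary 3.5.* Condition (3.2) says that $\rho<4/7$, so $s\ge2s^*$ allows $q=0.98$. Let $f'$ have Hölder exponent $\beta\in(0,1]$ and constant $M$. For every $h>0$,

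$$|f'(u)-f'(v)|\le Mh^\beta+Mh^{\beta-1}|u-v|.$$

Choose $h=n^{-1/(2\beta)}$ and $L=Mh^{\beta-1}$. Then $\omega_L\le M/\sqrt n$, and $p_L=O(\log d)$ because $n\le d$. Now apply Theorem 3.4. $\square$

*Proof of Corollary 3.6.* The step-size condition gives $\rho<1$. Hence $q=(1+C_0^{-1/2})\rho<1$ for large $C_0$, and for $C_0=2$ under (3.2). Theorem 3.4, with $L$ the Lipschitz constant of $f'$, gives (3.3).

It remains to compare the statistical terms of (3.3) and (1.3). Let $\nu^2=\mathbb E\epsilon_1^2$. If $\nu=0$, then $\xi=0$ and Lemma A.1 suffices. Otherwise, assume by symmetry that $m_1\ge m_2$, and let $B$ be the matrix with columns $X_ie_1/\sqrt n$. Since $B^\top u=\mathcal A(ue_1^\top)$, we have $\|B\|_{\rm op}^2\le2$ and $\|B\|^2\ge(1-\delta)m_1$.

We use Theorem 2.1 of Rudelson and Vershynin (2013). If $Z$ has independent centered coordinates with unit variance and sub-Gaussian norm at most $\kappa$, then for an absolute constant $c_0>0$ and all $\tau\ge0$,

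$$\mathbb P\big(\big|\|BZ\|-\|B\|\big|>\tau\big)\le2\exp\!\Big(-\frac{c_0\tau^2}{\kappa^4\|B\|_{\rm op}^2}\Big).$$

Take $Z=\epsilon/\nu$ and $\tau=\|B\|/2$. With probability at least $1-2e^{-c(m_1+m_2)}$, where we may take $c\le1$,

$$\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|_{\rm op}\ge\frac{\|B\epsilon\|}{\sqrt n}\ge\frac\nu2\sqrt{\frac{(1-\delta)m_1}n}.$$

Together with (3.3), this proves (1.3). $\square$
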